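# The Worst-Case Price of Knowing Only Two Moments under Discounted Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with i.i.d. disturbances is to be regulated subject to a bound on its discounted sum of violation probabilities. The controller knows the mean and covariance of the disturbance and may hold $n_d$ past samples. We determine how much cost it must lose, in the worst case, relative to the best nonlinear controller that knows the distribution. Let $\gamma$ be the discount factor, let $H=1/(1-\gamma)$ be large, and let $n_d\le\exp\sqrt H$. Under controllability, observability and uniform strict feasibility, a single controller satisfies the constraint for every distribution with the given moments and loses $O(H/\log(H+n_d))$. Designs that enforce Chebyshev's bound can lose order $H$. Conversely, there is a fixed plant on which every controller that satisfies the constraint for all such distributions loses $\Omega(H/\log(H+n_d))$ for one of them. The lower bound is obtained by making the chance constraint verify an interactive proof. Computational efficiency is not claimed.

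## I. INTRODUCTION

Stochastic Model Predictive Control (MPC) trades occasional constraint violations for performance [1]. When only two moments of the disturbance are known, the trade is usually made through Chebyshev's inequality. Yan, Goulart and Cannon [2] showed that discounting the violation probabilities then gives recursive feasibility and closed loop constraint satisfaction for unbounded disturbances. In their example, however, the closed loop uses less than a quarter of its violation budget. Online gain selection [3] reduces this conservativeness, but still enforces the Chebyshev bound. This raises the question of how much of the loss is forced by the missing information.

Several schemes learn constraint tightenings from data [4], [5]. For unknown dynamics, square-root regret has been proved against linear controllers under Gaussian noise [6], and against truncated linear controllers for scalar systems [7]. Polynomial sample bounds are available for finite chance-constrained Markov decision processes [8]. These results do not compare a controller with the optimal nonlinear controller uniformly over a class of distributions specified only by moments.

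This paper finds the worst-case order of that loss for the problem of [2], under a strict feasibility assumption and for a large effective horizon $H=1/(1-\gamma)$. Without prior data the order is

$$\frac{H}{\log H}.$$

The upper bound holds for every plant satisfying our assumptions (Theorem 6), and the lower bound holds for one fixed plant (Theorem 9). The conservativeness of Chebyshev's inequality can therefore be removed to first order, uniformly over all distributions. No bound of the form $H^{1-\epsilon}$ holds in general, even if polynomially many samples are supplied in advance.

Several ideas are borrowed. Criteria with different discount factors were studied for finite models in [9]. The use of real algebraic geometry to bound sample complexity follows [10]. The lower bound adapts algebraic interactive proofs [11]. It uses the encoding of a polynomial by one number, with random folding of its halves, from [12], and the halving protocol of [13], which is a randomised form of the recursion in [14]. Interactive protocols over the reals appear in [15].

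Section II states the problem and Section III bounds the cost of a controller that knows the distribution. Section IV gives the control algorithm and the upper bound, and Section V proves the lower bound. An example and conclusions follow in Sections VI and VII.

*Notation:* We write $\|x\|_Q^2=x^TQx$ and $a_+=\max\{a,0\}$. The letter $c$ denotes positive constants that may change from line to line. They depend on the fixed problem data and the constants in Assumption 2, but not on $\gamma$, $n_d$, the distribution $\mu$, the horizon $N$ or the multiplier $\lambda$. "Large" means larger than such a constant.

## II. PROBLEM DESCRIPTION

The system is

$$x_{k+1}=Ax_k+Bu_k+\omega_k,$$

with $x_k\in\mathbb R^{n_x}$ measured and $x_0$ fixed. The $\omega_k$ are i.i.d. with law $\mu\in\mathcal P$, where $\mathcal P$ is the set of all laws with mean zero and covariance $W$. A controller $\pi$ is any causal Borel feedback law, possibly randomised. It may use a record of $n_d$ further independent samples from $\mu$. Throughout,

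$$H=\frac1{1-\gamma},\qquad 0\le n_d\le\exp\sqrt H,\qquad T=H+n_d .$$

For fixed $t>0$ and $\alpha\in(0,1)$, the constraint is

$$V(\pi,\mu):=\sum_{k=0}^\infty\gamma^k\,\mathbb P(\|Cx_k\|\ge t)\le e,\qquad e=\alpha H. \tag{1}$$

The stage cost is $\|x_k-x^r\|_Q^2+\|u_k-u^r\|_R^2$, where $Q\succeq0$, $R\succ0$, $(I-A)x^r=Bu^r$ and $\|Cx^r\|<t$.

**Assumption 1.** The pairs $(A,B)$ and $(A,Q^{1/2})$ are respectively controllable and observable.

### A. Cost and minimax loss

Let $P$ and $K$ be the Riccati matrix and optimal gain of the unconstrained LQ problem. Put $\Phi=A+BK$, $S=R+B^TPB$, $z_k=x_k-x^r$ and $v_k=u_k-u^r-Kz_k$, so that

$$z_{k+1}=\Phi z_k+Bv_k+\omega_k .$$

Write $z_k=z_k^0+s_k$, where $z^0_k$ is the response with $v\equiv0$. Since $\Phi$ is strictly stable,

$$\mathbb E\|z_k^0\|^2\le c,\qquad \sum_k\|s_k\|^2\le c\sum_k\|v_k\|^2,\qquad \sup_k\|s_k\|\le c\sup_k\|v_k\|. \tag{2}$$

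The sum of the stage costs generally diverges, so we use its excess over the LQ law,

$$J(\pi,\mu):=\sum_{k=0}^\infty\mathbb E\|v_k\|_S^2 .$$

To justify this, note that the expected stage cost equals $\mathbb E[\|z_k\|_P^2-\|z_{k+1}\|_P^2+\|v_k\|_S^2]+\operatorname{tr}(WP)$. If $J<\infty$, then $s_k\to0$ in mean square, so $J$ is the limiting difference between the accumulated costs of $\pi$ and of the LQ law. The average cost is then $\operatorname{tr}(WP)$, which gives the quadratic stability condition of [2].

A controller that knows $\mu$ can achieve

$$J^*(\mu):=\inf\{J(\pi,\mu):V(\pi,\mu)\le e\}.$$

We call $\pi$ *safe* if (1) holds for every $\mu\in\mathcal P$. The quantity studied in this paper is

$$\Delta:=\inf_{\pi\ \mathrm{safe}}\ \sup_{\mu\in\mathcal P}\ \bigl[J(\pi,\mu)-J^*(\mu)\bigr].$$

### B. Finite horizon formulation

Let $\chi(z)$ be the indicator of $\|C(x^r+z)\|\ge t$. For $\lambda>0$ define $U_0=0$ and

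$$U_{N+1}(z,\lambda)=\chi(z)+\inf_v\bigl\{\|v\|_S^2/\lambda+\mathbb E\,U_N(\Phi z+Bv+\omega,\lambda)\bigr\}. \tag{3}$$

These functions are upper semicontinuous in $z$, so nearly minimising Borel feedback laws can be selected from a countable dense set of inputs. Thus $U_N(z,\lambda)$ is the infimum of $\mathbb E\sum_{k<N}[\chi(z_k)+\|v_k\|_S^2/\lambda]$ over all controllers started at $z$. It follows that $0\le U_N\le N$, that $U_N$ is non-increasing in $\lambda$, and that $\lambda U_N$ is non-decreasing. In particular $U_N$ is continuous in $\lambda$.

Put $L(\lambda)=1+\log(1+1/\lambda)$. For a state difference $\delta$, define the *correction* as the following input sequence. It is zero until $\|\Phi^k\delta\|\le\sqrt\lambda$. It then steers $\delta_{k+1}=\Phi\delta_k+Bv_k$ to zero in $n_x$ steps with minimum energy. The correction has at most $n_x$ non-zero terms, each of norm at most $c\sqrt\lambda$, and its duration is at most

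$$c\bigl[1+\log(1+\|\delta\|/\sqrt\lambda)\bigr]\le c\,[L(\lambda)+\|\delta\|]. \tag{4}$$

**Lemma 1.** There is a constant $\kappa$ such that (3) is unchanged by the restriction $\|v\|_S\le\kappa\sqrt\lambda$. The limit $h_\mu(\lambda)=\lim_N U_N(0,\lambda)/N$ exists, and

$$|U_N(z,\lambda)-Nh_\mu(\lambda)|\le c\,[L(\lambda)+\|z\|]. \tag{5}$$

*Proof:* Suppose the restriction is valid for $U_1,\dots,U_N$. Starting from $z+\delta$, simulate a restricted, nearly optimal controller started from $z$, and add the correction. The two trajectories coincide once the correction ends. By symmetry,

$$|U_N(z+\delta,\lambda)-U_N(z,\lambda)|\le c\bigl[1+\kappa+\log(1+\|\delta\|/\sqrt\lambda)\bigr], \tag{6}$$

with $c$ independent of $\kappa$. In (3), an input with $\|v\|_S=a\sqrt\lambda$ therefore costs $a^2$ and saves at most $c[1+\kappa+\log(1+ca)]$ relative to $v=0$. If $\kappa$ is large, the cost exceeds the saving for all $a\ge\kappa$. This completes the induction.

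Restricted controllers started at zero satisfy $\mathbb E\|z_M\|\le c(1+\sqrt\lambda)$ by (2). Dynamic programming, (6) and Jensen's inequality give

$$|U_{M+N}(0,\lambda)-U_M(0,\lambda)-U_N(0,\lambda)|\le cL(\lambda).$$

Fekete's lemma, applied to $U_N(0,\lambda)\pm cL(\lambda)$, gives the limit and (5) for $z=0$. The general case follows from (6). ∎

**Assumption 2.** There are $\bar\lambda>0$ and $\alpha_0<\alpha$ such that $h_\mu(\bar\lambda)\le\alpha_0$ for all $\mu\in\mathcal P$.

This is a strict feasibility condition on controllers that know $\mu$. It holds if some stabilising affine feedback gives $\lim_k\mathbb E\|Cx_k\|^2/t^2<\alpha$, because Chebyshev's inequality then bounds $h_\mu(\lambda)$ by this limit plus $c/\lambda$.

## III. COST WITH A KNOWN DISTRIBUTION

The leading term of $J^*(\mu)$ will be $H\mathcal I(\mu)$, where

$$\mathcal I(\mu):=\int_0^\infty\bigl(h_\mu(\lambda)-\alpha\bigr)_+\,d\lambda\ \le\ \bar\lambda .$$

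We divide time into blocks of length $N\le\sqrt H$. For $\nu\in(0,\bar\lambda]$ put $\lambda_j=\nu\gamma^{jN}$ and $\Gamma=1/(1-\gamma^N)$. Bernoulli's inequality gives

$$\frac{k}{H+k}\le1-\gamma^k\le\frac kH,\qquad\text{so that}\qquad H\le N\Gamma\le H+N. \tag{7}$$

Since $\lambda_j=\Gamma(\lambda_j-\lambda_{j+1})=(\Gamma-1)(\lambda_{j-1}-\lambda_j)$, every non-increasing $f\ge0$ satisfies

$$(\Gamma-1)\int_0^\nu f\le\sum_{j\ge1}\lambda_jf(\lambda_j)\le\sum_{j\ge0}\lambda_jf(\lambda_j)\le\Gamma\int_0^\nu f. \tag{8}$$

Finally, $L(\lambda)\le L(\nu)+\log(\nu/\lambda)$ for $\lambda\le\nu$, so

$$\int_0^\nu L\le\nu\,[L(\nu)+1]\le c. \tag{9}$$

**Lemma 2.** For all $\mu\in\mathcal P$, $J^*(\mu)\ge H\mathcal I(\mu)-c\sqrt H$.

*Proof:* We may assume $\mathcal I(\mu)>0$, and it suffices to consider a controller with $V\le e$ and $J\le\bar\lambda H$. Choose $\nu\le\bar\lambda$ with $\mathcal I(\mu)=\int_0^\nu(h_\mu-\alpha)$, and let $N=\lfloor\sqrt H\rfloor$.

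By (2) there is an offset $k_2\in\{0,\dots,N-1\}$ such that the times $k_j=k_2+(j-2)N$ satisfy $\sum_{j\ge2}\mathbb E\|s_{k_j}\|^2\le cJ/N\le c\Gamma$. In the block starting at $k_j$ we have $\nu\gamma^k\ge\lambda_j$. Hence, by (5),

$$J+\nu e\ge\sum_{j\ge2}\lambda_j\mathbb E\,U_N(z_{k_j},\lambda_j)\ge N\sum_{j\ge2}\lambda_jh_\mu(\lambda_j)-c\sum_{j\ge2}\lambda_j\bigl[L(\lambda_j)+\mathbb E\|z_{k_j}\|\bigr].$$

The last sum is at most $c\Gamma$, by (2), (8), (9) and $\lambda_j\|s\|\le\lambda_j^2+\|s\|^2$. The first term is at least $(H-N)\int_0^\nu h_\mu-N\nu$, by (7) and (8). Subtracting $\nu e=\nu\alpha H$ proves the claim. ∎

## IV. CONTROL ALGORITHM

This section first constructs a controller from solutions of (3), and then shows that these solutions can be learned.

### A. Constraint satisfaction and closed loop cost

Fix $N\le\sqrt H$ and write $U(\lambda)=U_N(0,\lambda)$. A *planner* supplies, for each $\lambda\in(0,\bar\lambda]$, a number $\hat U(\lambda)\ge0$ and an $N$-step feedback law with $\|v\|_S\le\kappa\sqrt\lambda$. Let $\mathcal V(\lambda)$ and $\mathcal J(\lambda)$ be the expectations of $\sum_{k<N}\chi(z_k)$ and $\sum_{k<N}\|v_k\|_S^2$ under this law, when started at zero and driven by $\mu$. The planner is *accurate* if, for all $\lambda\in(0,\bar\lambda]$,

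$$|\hat U(\lambda)-U(\lambda)|\le\frac1N,\qquad \mathcal V(\lambda)+\frac{\mathcal J(\lambda)}{\lambda}\le U(\lambda)+\frac1N. \tag{10}$$

Condition (10) controls only a combination of cost and violations. Along a geometric sequence of multipliers, however, it determines the discounted violations themselves.

**Lemma 3.** An accurate planner satisfies $\bigl|\sum_{j\ge0}\gamma^{jN}\mathcal V(\lambda_j)-\Gamma U(\nu)\bigr|\le4\Gamma$.

*Proof:* Let $M=\lceil H/N^2\rceil$ and $a=\gamma^{MN}$. By (7), $1/(N+1)\le1-a\le2/N$. Put $F_j=\lambda_jU(\lambda_j)$ for $j\in\mathbb Z$. For every $\lambda'>0$ we have $\mathcal J(\lambda_j)+\lambda'\mathcal V(\lambda_j)\ge\lambda'U(\lambda')$. Taking $\lambda'=\lambda_{j\pm M}$ and using (10) gives

$$(1-a)\lambda_j\mathcal V(\lambda_j)\le F_j-F_{j+M}+\lambda_j/N,$$

$$(a^{-1}-1)\lambda_j\mathcal V(\lambda_j)\ge F_{j-M}-F_j-\lambda_j/N.$$

When summed over $j\ge0$, the differences telescope to

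$$\sum_{j=0}^{M-1}F_j\le\nu\Gamma(1-a)U(a\nu),\qquad \sum_{j=-M}^{-1}F_j\ge\nu\Gamma(a^{-1}-1)U(\nu/a).$$

Therefore $U(\nu/a)-2\le\Gamma^{-1}\sum_j\gamma^{jN}\mathcal V(\lambda_j)\le U(a\nu)+2$. Both $U(a\nu)$ and $U(\nu/a)$ are within $(1-a)N\le2$ of $U(\nu)$, by the monotonicity of $U$ and $\lambda U$. ∎

The algorithm uses a tightening constant $b$ and a start time $k_0\le2H/N$.

**Algorithm 1.**

(i) Apply $v_k=0$ for $k<k_0$, and construct a planner from the available disturbance samples.

(ii) Set $\nu=\inf\{\lambda\in(0,\bar\lambda]:\hat U(\lambda)+bL(\lambda)\le\alpha N\}$, or $\nu=\bar\lambda$ if this set is empty.

(iii) At each time $k_j=k_0+jN$, start a copy of the system at zero. For $N$ steps, drive it with the measured disturbances and the planner's law for $\lambda_j=\nu\gamma^{jN}$. Apply to the plant the input of the copy plus the correction for $\delta=z_{k_j}$ and $\lambda_j$, truncated at the end of the block.

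**Lemma 4.** There is a constant $b$ with the following property. If $N$ is large and the planner is accurate with probability at least $1-1/H$, then Algorithm 1 satisfies (1) and $J\le H\mathcal I(\mu)+cH/N$.

*Proof:* Inputs in block $j$ have norm at most $c\sqrt{\lambda_j}$, so $\mathbb E\|z_k\|\le c$. Let $\mathcal A$ be the event that the planner is accurate. For any fixed $b$ and large $N$, the set in step (ii) is non-empty on $\mathcal A$, by (5) and Assumption 2. Continuity of $U$ and $L$ then gives

$$|U(\nu)+bL(\nu)-\alpha N|\le1\quad\text{on }\mathcal A. \tag{11}$$

The plant and its copy coincide once the correction has ended. Count all earlier steps of each block as violations, together with the first $k_0$ steps and all steps on the complement of $\mathcal A$. Then (4), (8), (9), (11) and Lemma 3 give

$$V\le k_0+1+c\Gamma+\Gamma\,\mathbb E\bigl[1_{\mathcal A}\{\alpha N+(c-b)L(\nu)\}\bigr],$$

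where $c$ does not depend on $b$. We have $k_0\le2\Gamma$, $\alpha N\Gamma\le e+\Gamma$, $L\ge1$ and $\mathbb P(\mathcal A)\ge1/2$. A sufficiently large $b$ therefore gives $V\le e$.

The correction adds at most $c\lambda_j$ to the cost of block $j$. On $\mathcal A$, by (10), (8) and Lemma 3, the conditional expected cost is at most

$$\sum_j\lambda_j\bigl[U(\lambda_j)-\mathcal V(\lambda_j)+c\bigr]\le\Gamma\int_0^\nu U-\nu\Gamma U(\nu)+c\Gamma .$$

By (5), (9) and (11), this is at most $N\Gamma\int_0^\nu(h_\mu-\alpha)+c\Gamma\le H\mathcal I(\mu)+cH/N$. Outside $\mathcal A$ the cost is at most $cN\Gamma\le cH$, which contributes at most $c$ to $J$. ∎

### B. Learning the planner

Let $m=\lceil T^{4/5}\rceil$ and take $N$ independent batches of $m$ samples, with empirical laws $\hat\mu_0,\dots,\hat\mu_{N-1}$. Define $\hat U_0=0$ and

$$\hat G_i(y,\lambda)=\int\hat U_i(y+\omega,\lambda)\,d\hat\mu_i(\omega),$$

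$$\hat U_{i+1}(z,\lambda)=\chi(z)+\min\Bigl\{a\in\tfrac1m\mathbb Z:\ \exists v,\ \|v\|_S^2\le\kappa^2\lambda,\ \ \tfrac{\|v\|_S^2}{\lambda}+\hat G_i(\Phi z+Bv,\lambda)\le a\Bigr\}. \tag{12}$$

The planner returns $\hat U(\lambda)=\hat U_N(0,\lambda)$ and uses the witnesses $v$ in (12) as its feedback law. These can be chosen semialgebraically in $z$, $\lambda$ and the samples, and hence measurably. Note that $\hat U_i$ takes values in $[0,i]\cap\frac1m\mathbb Z$.

We use three standard facts. In the first two the number of variables is fixed and $D\ge2$.

- An existential formula in $D$ polynomials of degree at most $D$ is equivalent to a quantifier-free formula in at most $D^c$ polynomials of degree at most $D^c$ [16, Ch. 14].
- A family of $D$ polynomials of degree at most $D$ realises at most $D^c$ sign vectors [16, Ch. 7].
- Suppose a family of sets cuts out at most $\Pi$ subsets of any $2m$ points, and $m\delta^2\ge2$. Then all its empirical probabilities are within $\delta$ of the true ones, except with probability $4\Pi\exp(-m\delta^2/8)$ [17].

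**Lemma 5.** There is a constant $c_0\in(0,1/2]$ such that, for $N=\lfloor c_0\log T\rfloor$ and large $T$, this planner is accurate with probability at least $1-1/T$ for every $\mu\in\mathcal P$.

*Proof:* Suppose $\hat U_i$ is determined by the signs of at most $D_i$ polynomials in $(z,\lambda)$ of degree at most $D_i$, with $D_0=2$. Then $\hat G_i$ is determined by the signs of $mD_i$ such polynomials and takes at most $Nm^2+1$ values. For each of the at most $Nm+1$ relevant values of $a$, eliminate $v$ from (12). Since $N\le m$, this gives $D_{i+1}\le(mD_i)^{c_1}$ for a constant $c_1\ge1$. Thus $\log D_i\le(2c_1)^i\log m$. Choose $c_0$ so that $(2c_1)^N\le T^{1/10}$. Then

$$\log D_i\le c\,T^{1/10}\log T,\qquad i\le N. \tag{13}$$

The function $\hat U_i$ is independent of $\hat\mu_i$, so we may condition on it. As $(y,\lambda,a)$ varies, the sets $\{\omega:\hat U_i(y+\omega,\lambda)\ge a\}$ cut out at most $(mD_i)^c$ subsets of any $2m$ points. Take $\delta=T^{-1/3}$, so that $m\delta^2\ge T^{2/15}$. Apply the third fact, integrate over $a\in[0,N]$, and take a union bound over $i$. By (13), with probability at least $1-1/T$,

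$$\Bigl|\hat G_i(y,\lambda)-\int\hat U_i(y+\omega,\lambda)\,d\mu(\omega)\Bigr|\le N\delta\quad\text{for all }i,y,\lambda .$$

By induction and Lemma 1, $|\hat U_i-U_i|\le i(N\delta+1/m)$. Likewise, the true $i$-step value of the planner's feedback law is at most $\hat U_i+iN\delta$. Both errors in (10) are therefore at most $3N^2\delta\le1/N$. ∎

**Theorem 6.** Under Assumptions 1 and 2, the following hold for large $H$.

(a) For all $\mu\in\mathcal P$, $\ |J^*(\mu)-H\mathcal I(\mu)|\le c\sqrt H$.

(b) Algorithm 1 with the planner (12) is safe, and $J(\pi,\mu)-J^*(\mu)\le cH/\log T$ for all $\mu\in\mathcal P$. Hence

$$\Delta\le \frac{cH}{\log(H+n_d)} .$$

(c) Fix $\ell$, and consider the laws in $\mathcal P$ with $|\mu(E+y)-\mu(E)|\le\ell\|y\|$ for all Borel sets $E$ and all $y$. A single controller, using no record, satisfies (1) and $J-J^*\le cH^{9/10}$ for all of them, with constants depending also on $\ell$.

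*Proof:* For (a), nearly minimising inputs in (3) give an accurate planner when $\mu$ is known. Apply Lemma 4 with $k_0=0$ and $N=\lfloor\sqrt H\rfloor$, and combine with Lemma 2.

For (b), the horizon in Lemma 5 satisfies $N\le\sqrt H$. If $n_d\ge H$, the record contains the required $mN$ samples and we take $k_0=0$. Otherwise take $k_0=mN\le2H/N$. Lemmas 2, 4 and 5 give the result.

For (c), take $T=H$, $N=\lfloor H^{1/10}\rfloor$ and $k_0=mN\le 2H/N$. In (12), restrict $v/\sqrt\lambda$ to a $1/m$-net of $\{\|v\|_S\le\kappa\}$ that contains zero and has at most $m^c$ points. The map $y\mapsto\mathbb E\,U_i(y+\omega,\lambda)$ is $N\ell$-Lipschitz, so this adds an error of at most $cN/m$ per stage. Now $\hat U_i$ is determined by the signs of $D_i$ quadratics in $(z,\sqrt\lambda)$, with $D_{i+1}\le m^cD_i$. Hence (13) still holds. Since $N^3\delta\to0$, the rest of the proof of Lemma 5 applies, and Lemmas 2 and 4 give the result. ∎

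Part (c) suggests that the logarithm in (b) might be an artefact of quantifier elimination. We show next that it is not.

## V. A MATCHING LOWER BOUND

In the construction, the disturbance law hides a table $\sigma=(\sigma_l)_{0\le l<2^N}$ of bits, too long to be learned. The disturbance occasionally displays one entry. The controller can then lower its violation probability by proving that a real number, placed in its input beforehand, encodes that entry. The proof takes $O(N)$ steps and uses a fixed number of instructions, each of which is checked by the constraint.

In this section

$$N=\lceil\log_2(20T)\rceil,\qquad N'=\lceil2\log_2N\rceil,\qquad \Lambda=30N,\qquad q=\frac1{100\Lambda}.$$

Note that $\Lambda\le c\sqrt H$. Let $\theta_1$ be a fixed transcendental number and let $\theta_2=2$. Two small parameters $\tau$ and $\eta$ are chosen after $H$ and $T$, in that order. Constants in $O(\tau)$ and $O(\tau^2)$ depend only on $N$. The symbol $o(1)$ refers to $\eta\to0$ and is uniform over controllers and tables.

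### A. The verification program

A *word* $d\in\mathbb R^{38}$ has the following registers:

- a *message* $(\mathrm{typ},\iota,\beta,n)\in\mathbb R^3\times\mathbb R^4$;
- a *memory*, consisting of a program counter $\mathrm{pc}$, a level $j$, an index $i$, and vectors $\bar n,Y,X^0,X^1,X^2\in\mathbb R^4$;
- a clock $\mathrm{clk}$, an instruction label $\mathrm{op}$, a commitment $g$, a spare scalar $o$, and a vector $Z\in\mathbb R^4$.

Let $\xi_k$ be i.i.d. words that vanish outside the message, which is one of the following:

- the *blank* $(0,0,0,0)$, with probability $1/2$;
- a *query* $(3,l/2^N,\sigma_l,0)$ with $l$ uniform, with probability $q$;
- otherwise a *challenge* $(1,0,0,n_r)$, where $r$ is uniform on $\{1,\dots,\Lambda^3\}$ and $n_r$ is the unit vector along $(1,r,r^2,-1)$.

A player chooses $v_k\in\mathbb R^{38}$ before seeing $\xi_k$. Put $d_k=v_k/\eta+\xi_k$ and $d_{-1}=0$. *Step* $k$ is the vector

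$$\zeta_k=(d_k\text{ without }o,\ \ d_{k-1}\text{ without }Z)\in\mathbb R^{71}.$$

Registers of $d_k$ are primed and those of $d_{k-1}$ are unprimed.

An *instruction* is an affine subspace of $\mathbb R^{71}$ specified by the table below, in which $a\in\{1,2\}$ and $b\in\{0,1\}$. The entries "query", "challenge" and "blank" stand for $\mathrm{typ}=3$, $\mathrm{typ}=1$ and $(\mathrm{typ},\iota,\beta,n)=0$. Each instruction sets $\mathrm{op}'$ to its own integer label. Unless stated otherwise, it copies the memory and sets $\mathrm{clk}'=\mathrm{clk}-1$. All other coordinates are free.

| Instruction | Message | Requires | Sets |
|---|---|---|---|
| START | query | | $\mathrm{pc}'=10$, $\mathrm{clk}'=\Lambda$, $j'=N$, $i'=\iota$, $Y'=(g,\beta,0,0)$ |
| WAIT | blank | | |
| SPLIT$_{a,b}$ | challenge | $\mathrm{pc}=10a$ | $\mathrm{pc}'=10a+1$, $j'=j-1$, $i'=2i-b$, any $X^{0\prime},X^{1\prime},X^{2\prime}$ satisfying (14) |
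| FOLD$_a$ | challenge | $\mathrm{pc}=10a+1$ | $\mathrm{pc}'=10a+2$, $\bar n'=n$, $Y'$ free |
| CHECK$_{a,m,\pm}$ | challenge | see below | $Z'=\bar n/\tau\pm(X^0_m,X^1_m,X^2_m,Y_m)$ |
| TURN | challenge | $\mathrm{pc}=10$, $j=i=0$, $Y_1=Y_2$, $Y_4=\theta_1Y_3$ | $\mathrm{pc}'=20$, $j'=N'$, $Y_2',Y_3',Y_4'$ free |
| EXIT | challenge | $\mathrm{pc}=20$, $j=i=0$, $Y_1=Y_2$, $Y_4=\theta_2Y_3$ | $\mathrm{pc}'=30$ |
| HALVE$_b$ | challenge | $\mathrm{pc}=30$ | $Y_1'=(Y_1-b)/2$ |
| ACCEPT | blank or challenge | $\mathrm{pc}=30$, $\mathrm{clk}=0$, $Y_1=0$ | $\mathrm{clk}'=-1$ |
| IDLE | blank or challenge | | $\mathrm{clk}'=-1$ |

ACCEPT and IDLE have one version for each message type. For each $a$, the eight CHECK instructions ($m=1,\dots,4$, both signs) require $\mathrm{pc}=10a+2,\dots,10a+9$ respectively. Each increments $\mathrm{pc}$, except the last, which resets it to $10a$. The SPLIT equations are

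$$X^{0\prime}_3=Y_3,\quad X^{1\prime}_3=X^{0\prime}_4,\quad X^{1\prime}_4=Y_4,\quad X^{2\prime}_3=X^{1\prime}_1,\quad X^{2\prime}_4=Y_1-X^{0\prime}_1,\quad X^{b\prime}_2=Y_2. \tag{14}$$

A *round* of pass $a$ consists of SPLIT, FOLD and the eight CHECKs.

The *honest player* knows $\sigma$ and always writes $g=\sum_l\sigma_l\theta_1^l$. It writes zero in the message registers, in $o$, and in $Z$ outside CHECK. It executes START on every query and then follows the program, using WAIT on blanks. Between rounds of pass $a$ it maintains

$$i=l/2^j,\qquad Y=\bigl(f(\theta_a),\ f_l,\ w,\ \theta_a^{2^j}w\bigr), \tag{15}$$

where $w\in\mathbb R$ and $f$ is a polynomial of degree less than $2^j$ with non-negative integer coefficients $f_0,f_1,\dots$. After START this holds with the coefficients $\sigma$ and $w=0$.

In a round, write $f(y)=f^0(y)+y^{2^{j-1}}f^1(y)$ and $l=b2^{j-1}+l'$, with the degrees and $l'$ less than $2^{j-1}$. Put $\vartheta=\theta_a^{2^{j-1}}$. The player chooses

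$$X^0=(f^0(\theta_a),f^0_{l'},w,\vartheta w),\quad X^1=(f^1(\theta_a),f^1_{l'},\vartheta w,\vartheta^2w),\quad X^2=(0,0,f^1(\theta_a),\vartheta f^1(\theta_a)).$$

At FOLD it sets $Y'=X^0+rX^1+r^2X^2$, which preserves (15) with the polynomial $f^0+rf^1$.

After $N$ rounds, $Y_1$ is an integer of size at most $(1+\Lambda^3)^N<2^{N^2}$. At TURN the player takes its binary digits as the new coefficients, with $l=0$ and $w=0$. After $N'$ further rounds, $Y_1\le(1+\Lambda^3)^{N'}$. The player executes EXIT and reduces $Y_1$ to zero by HALVE. For large $N$ all this needs at most $11N$ challenges. The player continues with HALVE$_0$ until the clock reaches zero. It then executes ACCEPT if possible. At all remaining times it executes IDLE.

Apart from $Z$, honest words range over a finite set that does not depend on $\tau$. In an honest CHECK the two terms of $Z'$ are orthogonal. Hence there is a number $D$, depending only on $N$, such that all honest steps satisfy

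$$\|\zeta_k\|<\rho:=\sqrt{\tau^{-2}+D}.$$

For an arbitrary player, call a step *legal* if $\|\zeta_k\|<\rho$ and $\zeta_k$ is within distance $\tau^2$ of an instruction. The labels make this instruction unique. Let $\mathrm{ill}_k$ indicate that step $k$ is illegal, and let $\mathrm{acc}_k$ indicate that it is a legal ACCEPT.

**Lemma 7.** The following hold for large $H$ and sufficiently small $\tau$.

(a) Every honest step is legal and lies exactly in an instruction, and $\sum_k\gamma^k\mathbb E\,\mathrm{acc}_k\ge0.9\,qH$.

(b) Let $\sigma$ be uniformly random. Suppose $v_k$ depends only on $\xi_0,\dots,\xi_{k-1}$, on $n_d$ further messages, and on randomness independent of $\sigma$ and all messages. Then

$$\sum_k\gamma^k\,\mathbb E[\mathrm{acc}_k-5\,\mathrm{ill}_k]\le1+0.6\,qH .$$

*Proof:* For (a), consider the $\Lambda+1$ messages after a query. With probability at least $0.98$ they contain no query, and at least $11N$ of the first $\Lambda$ are challenges. The sum is thus at least $0.98\,q\gamma^{\Lambda+2}H\ge0.9\,qH$.

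We prove (b) in four steps.

*1) Reduction to clean runs.* Call step $k\ge1$ *tampered* if the message registers of $v_{k-1}/\eta$ have norm greater than $\tau^2$. If such a step can be legal when $\xi_{k-1}$ is blank, then $\mathrm{typ}$ has been shifted by approximately $1$ or $3$. A challenge then gives $\mathrm{typ}$ near $2$ or $4$, which is illegal. So a tampered step is illegal with conditional probability at least $1/4$, and the probability that step $k$ is tampered or illegal is at most $5\,\mathbb E\,\mathrm{ill}_k$.

Call a legal ACCEPT, other than the first, *clean* if all steps since the previous one, including itself, are legal and untampered. Every other legal ACCEPT except the first can be charged to a distinct tampered or illegal step that occurs no later. It therefore suffices to bound the expected discounted number of clean ACCEPTs by $0.6\,qH$.

The clock forces a clean ACCEPT to occur exactly $\Lambda+1$ steps after a START, with no START or IDLE in between. That START reads a true query, with some index $l$. Apart from WAITs, the registers $\mathrm{pc}$ and $j$ force the sequence: $N$ rounds, TURN, $N'$ rounds, EXIT, at most $\Lambda$ HALVEs. The register $i$ forces the bits $b$ in SPLIT to be the binary digits of $l$ in pass 1, and zero in pass 2.

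*2) The norm bound enforces multiplication.* Consider a round whose FOLD reads the challenge $r$. During its CHECKs, $\bar n=n_r+O(\tau^2)$, and so

$$Z'=n_r/\tau\pm(X^0_m,X^1_m,X^2_m,Y_m)+O(\tau).$$

Also $n_r^TZ'\le\|Z'\|<\rho\le1/\tau+D\tau$. Using both signs gives $n_r^T(X^0_m,X^1_m,X^2_m,Y_m)=O(\tau)$ for each $m$. The round therefore ends with

$$Y=X^0+rX^1+r^2X^2+O(\tau). \tag{16}$$

*3) Backward induction.* Define sets $\mathcal F^a_j$ of polynomials, first for $a=2$ and then for $a=1$, starting from the constants

$$\mathcal F_0^2=\{0,1,\dots,2^\Lambda\},\qquad \mathcal F^1_0=\{f(2):f\in\mathcal F^2_{N'}\}.$$

Let $\mathcal F^a_{j+1}$ consist of all $f^0+y^{2^j}f^1$ such that, for some $f^2$, we have $f^0+rf^1+r^2f^2\in\mathcal F^a_j$ for three distinct $r\in\{1,\dots,\Lambda^3\}$. By Vandermonde inversion, $\mathcal F^a_j$ is a finite set of rational polynomials of degree less than $2^j$. Put $l^1_j=l\bmod2^j$, $l^2_j=0$ and

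$$\mathcal G^a_j=\bigl\{(f(\theta_a),\,f_{l^a_j},\,w,\,\theta_a^{2^j}w):f\in\mathcal F^a_j,\ w\in\mathbb R\bigr\}.$$

Consider the round from level $j+1$ to level $j$. Suppose $X^0+rX^1+r^2X^2$ is within $O(\tau)$ of $\mathcal G^a_j$ for three values of $r$. Inversion gives

$$X^p=(f^p(\theta_a),\,f^p_{l^a_j},\,w_p,\,\theta_a^{2^j}w_p)+O(\tau),\qquad p=0,1,2,$$

with $f=f^0+y^{2^j}f^1\in\mathcal F^a_{j+1}$. By (14), the value of $Y$ before the round satisfies, up to $O(\tau)$,

$$Y_1=f(\theta_a),\qquad Y_2=f^b_{l^a_j}=f_{l^a_{j+1}},\qquad Y_4=\theta_a^{2^{j+1}}Y_3 .$$

Thus it is within $O(\tau)$ of $\mathcal G^a_{j+1}$.

The equations of ACCEPT, HALVE and EXIT place $Y$ within $O(\tau)$ of $\mathcal G^2_0$ at EXIT. Those of TURN pass closeness to $\mathcal G^2_{N'}$ back to closeness to $\mathcal G^1_0$. Working backwards, we can therefore fix one tolerance $O(\tau)$ for each $(a,j)$, large enough to include the error in (16).

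Call a challenge *lucky* if, for some $(a,j)$, at most two values of $r$ bring $X^0+rX^1+r^2X^2$ within the tolerance of $\mathcal G^a_j$, and the drawn value is one of them. Here the $X^p$ are those of the word carrying the challenge, so they are fixed before it is drawn. Given the query and the past, the next $\Lambda$ messages contain a lucky challenge with probability at most $2\Lambda^2/\Lambda^3\le0.05$. If there is none, (16) and backward induction show that a clean ACCEPT implies

$$(g,\sigma_l)=(f(\theta_1),f_l)+O(\tau)\quad\text{for some }f\in\mathcal F^1_N. \tag{17}$$

*4) The commitment is binding.* Since $\theta_1$ is transcendental, the finitely many numbers $f(\theta_1)$, $f\in\mathcal F^1_N$, are distinct. For small $\tau$, the value $g$ therefore determines $f$ in (17), and $g$ was chosen before the query was drawn. If $l$ has not appeared earlier, then $\sigma_l$ is a fair bit independent of $(g,l)$, so (17) has probability at most $1/2$. Hence

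$$\mathbb P(\text{clean ACCEPT at step }k)\le q\Bigl[\frac12+\frac{n_d+k}{2^N}+0.05\Bigr].$$

Finally, $\sum_k\gamma^k(n_d+k)\le HT\le2^NH/20$, which gives the bound $0.6\,qH$. ∎

### B. Realisation by a linear system

Let $x=(x^1,x^2,x^3)$ consist of three words, and consider the delay line

$$x^1_{k+1}=u_k+\omega^1_k,\qquad x^2_{k+1}=x^1_k+\omega^2_k,\qquad x^3_{k+1}=x^2_k+\omega^3_k, \tag{18}$$

with $Cx=(x^2\text{ without }o,\ x^3\text{ without }Z)$. Take $t=1$, $\alpha=1/2$, $Q=I$ and $R=I$, so that $K=0$ and $S=4I$. Let $u^r$ equal $0.95$ in register $o$ and zero elsewhere, and let $x_0=x^r=(u^r,u^r,u^r)$. Let $W$ be diagonal, with entry $0.013$ for register $o$ of $\omega^3$ and all other entries $0.002$.

Assumption 1 holds. So does Assumption 2, because $u\equiv0$ gives $\lim_k\mathbb E\|Cx_k\|^2=0.363<\alpha$. None of these data depends on $\gamma$ or $n_d$.

We first define a law $\mu^0_\sigma$ whose moments will be adjusted later. Put $\omega^1=\eta\xi$. Let $\epsilon=10^{-4}$ and $p\in[0.45,0.55]$, and draw $(\omega^2,\omega^3)$ independently of $\xi$ as follows.

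- With probability $1-\epsilon$ the draw is *ordinary*. Its only non-zero entry is $\omega^3_o=0.95\epsilon/(1-\epsilon)+0.2(\mathsf b-p)$, where $\mathsf b$ is Bernoulli with mean $p$.
- With probability $\epsilon$ it is a *test*. Choose an instruction $\mathcal L$ with probability proportional to $6$ for the versions of ACCEPT and to $5$ for the others. Let $\phi$ be a uniform unit vector normal to $\mathcal L$, fix $\zeta_{\mathcal L}\in\mathcal L$, and let $s$ be the positive root of
$$s^2+2\eta s\,\phi^T\zeta_{\mathcal L}+\eta^2\rho^2=1 .$$
Set $C\omega=s\phi-Cx^r$, set $\omega^2_o=\pm3$ with a fair sign, and set the $Z$ register of $\omega^3$ to zero.

Here $s-1$ is of order $\eta$, and $\phi_o=0$ because $o$ is free in every instruction. Define $\epsilon_0$ so that an ordinary draw followed by a test of a given instruction has probability $12\epsilon_0$ for a version of ACCEPT, and $10\epsilon_0$ otherwise. The number of instructions is fixed, so $\epsilon_0$ is an absolute constant. Put

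$$p_0=\epsilon+(1-\epsilon)^2p+\tfrac12\epsilon(1-\epsilon)-5\epsilon_0 .$$

Since $|p_0-p|\le3\epsilon$, for large $H$ we can choose $p$ so that

$$\gamma^2(p_0-0.8\,\epsilon_0q)H=H/2=e. \tag{19}$$

**Lemma 8.** Under $\mu^0_\sigma$ with $\eta$ small, the probability $\psi_k=\mathbb P(\|Cx_{k+2}\|\ge1\mid\zeta_k)$ satisfies

$$\psi_k\ge p_0+\epsilon_0(5\,\mathrm{ill}_k-\mathrm{acc}_k)-1\{\eta\|\zeta_k\|>0.03\}-o(1).$$

If step $k$ is legal and lies exactly in an instruction, then $\psi_k\le p_0-\epsilon_0\,\mathrm{acc}_k$.

*Proof:* From (18),

$$Cx_{k+2}=Cx^r+\eta\zeta_k+C\omega_{k+1}+C(0,0,\omega^2_k),$$

and $\zeta_k$ is independent of the draws $(\omega^2,\omega^3)$ at times $k$ and $k+1$. The first bound is trivial if $\eta\|\zeta_k\|>0.03$, and legal steps do not meet this condition. We therefore assume $\eta\|\zeta_k\|\le0.03$.

If draw $k$ is a test, the term $\pm3$ causes a violation. If both draws are ordinary, there is a violation exactly when $\mathsf b=1$ in draw $k+1$. In the remaining case, draw $k$ is ordinary and draw $k+1$ tests some $\mathcal L$. The output is then $\eta\zeta_k+s\phi$, and by the definition of $s$ its norm is less than one exactly when

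$$2s\,\phi^T(\zeta_k-\zeta_{\mathcal L})<\eta\,(\rho^2-\|\zeta_k\|^2).$$

Now $\phi^T(\zeta_k-\zeta_{\mathcal L})$ is $\operatorname{dist}(\zeta_k,\mathcal L)$ times a symmetric random variable with a fixed law and no atom at zero. The probability of this inequality is therefore:

- at most $1/2$ if $\|\zeta_k\|\ge\rho$;
- at most $1/2+o(1)$ if $\operatorname{dist}(\zeta_k,\mathcal L)>\tau^2$;
- at least $1/2$ if $\|\zeta_k\|<\rho$, and equal to $1$ if also $\zeta_k\in\mathcal L$.

If every test were passed with probability $1/2$, the violation probability would be $p_0+5\epsilon_0$. Passing one test with certainty lowers it by $5\epsilon_0$, or by $6\epsilon_0$ for ACCEPT. A step is legal for at most one instruction, so both bounds follow. ∎

We can now prove the lower bound.

**Theorem 9.** For the plant (18) and the data above, which satisfy Assumptions 1 and 2, there are constants $c_1,c_2>0$ such that, for all large $H$ and all $0\le n_d\le\exp\sqrt H$,

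$$\frac{c_1H}{\log(H+n_d)}\ \le\ \Delta\ \le\ \frac{c_2H}{\log(H+n_d)} .$$

*Proof:* The upper bound is Theorem 6(b).

We first adjust the moments. The mean $\bar\omega$ of $\mu^0_\sigma$ is of order $\eta$. For small $\eta$, a test has $\|\omega\|^2\le11$, and an ordinary draw has $\mathbb E(\omega^3_o)^2\le0.011$. The second moment matrix $W_0$ of $\mu^0_\sigma$ therefore satisfies $W-W_0\succeq0.0005I$. Let

$$\mu_\sigma=(1-\eta)\mu^0_\sigma+\eta\,\mathcal N(\omega',\Sigma),$$

where $\omega'=-(1-\eta)\bar\omega/\eta$ and $\eta\Sigma=W-(1-\eta)W_0-\eta\,\omega'\omega'^T$. Since $\omega'$ stays bounded as $\eta\to0$, we have $\Sigma\succ0$ for small $\eta$. Thus $\mu_\sigma\in\mathcal P$.

The record and the first $k$ disturbances avoid the Gaussian component with probability $(1-\eta)^{n_d+k}$. For small $\eta$, every controller therefore satisfies

$$V(\pi,\mu_\sigma)=V(\pi,\mu_\sigma^0)+o(1),\qquad J(\pi,\mu_\sigma)\ge\frac12\sum_k\gamma^k\,\mathbb E_{\mu^0_\sigma}\|v_k\|_S^2. \tag{20}$$

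A controller that knows $\sigma$ can read $d_{k-1}$ from $x^1_k$ and play honestly. Let it switch permanently to $v=0$ at time $\lceil H^2\rceil$, or on seeing an invalid message. By Lemmas 7(a) and 8, (19) and (20),

$$V\le3+\gamma^2(p_0-0.9\,\epsilon_0q)H+o(1)\le e,$$

because $qH\ge c\sqrt H$. Its inputs are of order $\eta$, so $J^*(\mu_\sigma)\le1$ for small $\eta$.

Now let $\pi$ be safe, and let $\bar J$ be the average of $J(\pi,\mu_\sigma)$ over uniform $\sigma$. For small $\eta$, the event $\eta\|\zeta_k\|>0.03$ implies $\|v_k\|^2+\|v_{k-1}\|^2\ge0.02^2$, with $v_{-1}=0$. By (20), its discounted probabilities under $\mu^0_\sigma$, averaged over $\sigma$, sum to at most $c\bar J$. Under $\mu^0_\sigma$ only the messages depend on $\sigma$, so Lemma 7(b) applies. With Lemma 8 it gives

$$e\ge\gamma^2\bigl[p_0H-\epsilon_0(1+0.6\,qH)-c\bar J\bigr]-o(1).$$

Substituting (19) yields $c\bar J\ge0.2\,\epsilon_0qH-1$. Since $q\ge c/\log T$, some table $\sigma$ has $J(\pi,\mu_\sigma)-J^*(\mu_\sigma)\ge c_1H/\log T$. ∎

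On this plant, and within the stated range of $n_d$, reducing the loss to a small fraction $\delta$ of $H$ requires $H+n_d\ge\exp(c_1/\delta)$. This applies to every safe data-driven method, whatever computation it performs.

## VI. EXAMPLE

Consider the scalar system $x_{k+1}=u_k+\omega_k$ with

$$C=t=Q=R=1,\qquad x_0=x^r=u^r=0.95,\qquad W=0.01,\qquad \alpha=0.1 .$$

Then $K=0$ and $S=2$, and the law $u\equiv0$ verifies Assumption 2.

Suppose that $\omega_k=\pm0.1$ with equal probabilities. Any input slightly below $v=-0.05$ prevents a violation, so $h_\mu(\lambda)=\min\{1/2,\ 0.005/\lambda\}$ and $\mathcal I(\mu)=0.005\log5\approx0.008$. By Theorem 6, Algorithm 1 achieves $J/H\to0.005\log5$ as $\gamma\to1$, while satisfying (1) for every law in $\mathcal P$.

The closed loop in [2] satisfies the Chebyshev condition $\sum_k\gamma^k\mathbb E x_k^2\le\alpha H$. Since $\mathbb Ex_{k+1}=0.95+\mathbb Ev_k$, Minkowski's inequality shows that every controller with this property has

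$$J\ge2\,(0.95-\sqrt{0.1})^2H>0.8H .$$

In the limit this is about one hundred times the optimal cost.

## VII. CONCLUSIONS

Under controllability, observability and uniform strict feasibility, two moments suffice to satisfy a discounted chance constraint and to match the optimal cost to first order in $H$. Without prior data the remaining loss is $O(H/\log H)$, and a fixed delay line shows that this order cannot be improved in general.

The results are asymptotic in $\gamma$, and the planner is not an efficient algorithm. The distributions in the lower bound depend on $\gamma$ and $n_d$ and are highly irregular; a uniform smoothness bound gives a polynomial improvement. It remains open to characterise the plants for which the order $H/\log H$ occurs.
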